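\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Population Personalized Federated Learning Without a Noise Floor:\\ Near-Optimal Gradient Complexity in the Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population personalized federated learning (\texttt{PPFL}) describes each of $M$ clients by a membership vector over $K$ shared canonical models. Its convergence theorem, due to Di, Yang, Ye, and Chang, requires full participation and leaves an error floor when membership gradients are noisy. Under the same assumptions, we give a method that has no floor and controls the stronger Karush--Kuhn--Tucker (KKT) residual. If the losses are convex in the membership vector, as in the standard \texttt{PPFL} models, or if $K\le3$, it reaches accuracy $\eps$ with
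\[
\tO\big(M\eps^{-2}+\min\{\sqrt M,\eps^{-1}\}\,\eps^{-4}\big)
\]
stochastic gradients in total. The best earlier bounds known to us for partial personalization with this oracle are of order $M\eps^{-4}$. We prove a lower bound for all randomized algorithms that matches ours up to logarithmic factors once $M$ exceeds a logarithmic threshold. For every fixed $K$, without convexity, we also obtain a per-client cost of $o(\eps^{-4})$ in large populations.
\end{abstract}

\section{Introduction}

A service with many users rarely has enough data on any one of them to fit a separate model, and often may not pool their records. Personalized federated learning responds by training shared parameters together with a few parameters for each client. In the \texttt{PPFL} framework of \citet{di}, the personal parameter is a probability vector that records how well each canonical model describes the client.

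This vector has few entries, so one expects it to be cheap to learn. In the existing theory it is the expensive part. Noise in the shared gradient averages out over the population, while noise in a personal gradient does not. Known analyses therefore ask every client to re-estimate its own parameter each time the shared model moves. This paper determines how much of that work is necessary.

\subsection{Related Work}

Let $\sigma_1^2$ and $\sigma_2^2$ be the variances of the shared and personal gradients. We count stochastic gradients over all clients, and $\eps^2$ is the target for the squared stationarity measure. Four lines of work are relevant.

\textbf{Convergence of \texttt{PPFL}}. Theorem 3.1 and Corollary 3.1 of \citet{di} bound a squared entropic gradient mapping after $T$ rounds by $O(T^{-1/2}+M\sigma_2^2)$. They need only blockwise smoothness. However, every client works in every round, and the second term does not vanish. The authors list membership noise, partial participation, and local steps on both blocks among the remaining issues.

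\textbf{Partial personalization}. \citet{pillutla} and \citet{chen} treat unconstrained personal variables under joint smoothness. With full participation and $E$ local steps, Theorem 3.11 of \citet{chen} gives the rate $O(\sqrt{(\sigma_1^2/M+\sigma_2^2)/(ET)}+1/T)$. This amounts to $(\sigma_1^2+M\sigma_2^2)\eps^{-4}$ gradients. Client sampling does not reduce the second term in these analyses.

\textbf{Constrained stochastic optimization}. For a single smooth objective, a noise floor can be removed by large batches \citep{glz} or by envelope arguments \citep{davis,fatkhullin}. Both routes use order $\eps^{-4}$ gradients of the whole objective, each of which involves all $M$ clients. The recursive regularization of \citet{allenzhu} needs only $\tO(\eps^{-2})$ gradients for convex objectives, but \texttt{PPFL} is not convex in the shared model.

\textbf{Variance reduction}. Nonconvex finite sums with exact component gradients cost $O(M+\sqrt M\eps^{-2})$ \citep{fang,page}, which is optimal even for individually smooth components \citep{peng}. Multi-block bilevel methods \citep{hu} allow noisy inner blocks, but use strong convexity, second-order information, and smooth sample losses. None of these is available here.

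\subsection{Contribution}

In our method each client has a logarithmic number of estimates of its membership vector, which are renewed at geometrically different rates. A client that has been idle can rebuild these estimates from a logarithmic number of past shared models. The server can then contact few clients and still behave as if all had participated. Our contributions are as follows.

\begin{itemize}
\item \textbf{No noise floor}: Under the assumptions of \citet{di}, the KKT residual converges to zero in mean square for any $\sigma_2$ (Theorem~\ref{thm:main}). The method supports client sampling and multiple local membership steps.
\item \textbf{Sublinear dependence on the population}: If the losses are convex in the membership vector, or if $K\le3$, the coefficient of $\sigma_2^2\eps^{-4}$ falls from $M$ to $\min\{\sqrt M,\eps^{-1}\}$. For every fixed $K\ge4$, a large population needs only $\tO(\eps^{-4+8/(K+3)})$ gradients per client, without convexity (Theorems~\ref{thm:main} and~\ref{thm:smallK}).
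\item \textbf{Optimality}: No randomized algorithm improves the first of these bounds by more than logarithmic factors (Theorem~\ref{thm:lower}). In particular, the total cost $\eps^{-4}+M\eps^{-2}$ that a full linear speedup would give is unattainable.
\end{itemize}

\section{Population Personalized Federated Learning}

\subsection{Formulation of \texttt{PPFL}}

Let $\Delta^K$ be the probability simplex in $\R^K$, with $K\ge2$, and let the weights $p_i>0$ sum to one. Unmarked norms are Euclidean or Frobenius. The problem is
\begin{equation}\label{eq:F}
\min_{\theta\in\R^d,\ C=(c_1,\dots,c_M)\in(\Delta^K)^M}\ F(\theta,C)=\sum_{i=1}^Mp_if_i(\theta,c_i)+\frac\lambda2\sum_{i,j}w_{ij}\|c_i-c_j\|^2 .
\end{equation}
As in the analysis of \citet{di}, $\lambda\ge0$ and the affinity matrix $W=(w_{ij})$ is symmetric, entrywise nonnegative, and positive semidefinite. We write $d_{ii}=\sum_jw_{ij}$ and $\Lambda=\max_i2\lambda w_{ii}/p_i^2$. The starting point satisfies $F(\theta_{\rm in},C_{\rm in})-\inf F\le\Delta_F$.

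\subsection{Curvature of Different Canonical Models}

Let $\rho\ge0$ be such that $f_i(\theta,\cdot)+\frac\rho2\|\cdot\|^2$ is convex for all $i$ and $\theta$. This is no restriction, since the smoothness constant in $c$ is always a valid choice.

The standard models have $\rho=0$. Suppose that a convex loss is applied to a mixture $\sum_kc_kI(\theta_k)$ of the outputs of the canonical models, or to a mixed linear predictor. Then $f_i$ is a convex function of an affine function of $c$. This covers linear and logistic regression, and networks whose canonical models form the last layer. We never assume convexity in $\theta$.

\section{Algorithm for \texttt{PPFL}}

\subsection{Algorithm Design}

There are three obstacles. The Laplacian couples the clients, an idle client falls behind the shared model, and the shared gradient must be estimated from small cohorts.

We first separate the clients. If $\Lambda>0$, the matrix with entries $2\lambda w_{ij}/(\Lambda p_ip_j)$ is the Gram matrix of vectors $\psi_i$ with $\|\psi_i\|\le1$. Add a shared matrix variable $U$, put $x=(\theta,U)$, and define
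\[
g_i(x,c)=f_i(\theta,c)+\frac{\lambda d_{ii}}{p_i}\|c\|^2+\frac\Lambda2\|U\|^2-\Lambda\langle U,\psi_ic^\top\rangle .
\]
With $U(C)=\sum_ip_i\psi_ic_i^\top$, expanding the square gives
\begin{equation}\label{eq:lift}
G(x,C):=\sum_ip_ig_i(x,c_i)=F(\theta,C)+\frac\Lambda2\|U-U(C)\|^2 .
\end{equation}
If $\Lambda=0$, the regularizer vanishes and we omit $U$.

Let $L,\sigma_1,\sigma_2$ be the constants of Section~\ref{sec:conv}. For a tolerance $0<\alpha\le\min\{L,\Delta_F\}/4$, set
\begin{gather*}
r=\alpha/L,\qquad r_j=2^jr,\qquad T=\lceil L\Delta_F/\alpha^2\rceil,\qquad J=\big\lceil\log_2\min\{\sqrt M,\ L/\rho,\ 2/r\}\big\rceil,\\
\beta=\min\{\sqrt M,\ 5\sqrt K\log_2(1/r)\},\qquad q=6J+8+2\log_2\beta ,
\end{gather*}
where $L/0=\infty$. Note that $r_J\le4$ and $\rho r_J\le2\alpha$.

Client $i$ has a \emph{stack} of points $c_i^{J+1},c_i^J,\dots,c_i^0\in\Delta^K$. We call $c_i^{J+1}$ the \emph{base}, and $c_i^0$ is the current membership vector. Entry $j\le J$ approximately minimizes
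\[
h_{i,j}(x,c)=g_i(x,c)+\frac\rho2\|c-c_i^{J+1}\|^2+P_{i,j}(c),\qquad P_{i,j}(c)=5\alpha\sum_{l=j}^Jr_l\Big(\frac{\|c-c_i^{l+1}\|}{r_l}\Big)^q .
\]
The routine $\textsc{Solve}_{i,j}(x)$ starts at $y_0=c_i^{j+1}$, takes $2^j$ steps
\begin{equation}\label{eq:step}
y_{k+1}=\argmin_{y\in\Delta^K}\ \big\langle\widehat\nabla_cg_i(x,y_k)+\rho(y_k-c_i^{J+1}),y\big\rangle+P_{i,j}(y)+2L\|y-y_k\|^2 ,
\end{equation}
and returns the average of $y_1,\dots,y_{2^j}$. Each $\widehat\nabla_c$ averages $1+\lfloor2^{-j}\sigma_2^2/\alpha^2\rfloor$ fresh stochastic gradients.

A \emph{cohort of size $S<M$} consists of $S$ independent draws from $(p_i)$, each with weight $1/S$. If $S\ge M$, it consists of all clients, with weights $p_i$. A member with weight $a$ estimates each required value of $\nabla_xg_i$ from $1+\lfloor a\sigma_1^2/\alpha^2\rfloor$ fresh stochastic gradients. We use the sizes $S_j=\lceil\beta^24^j\rceil$ for $j\le J$. We set $S_{J+1}=M$ if $r_J<2$, and $S_{J+1}=4^J$ otherwise.

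\begin{algorithm}[t]
\caption{Multilevel \texttt{PPFL}.}\label{alg}
Set $x_0=(\theta_{\rm in},U(C_{\rm in}))$, take the bases from $C_{\rm in}$, and set $j_0=J+1$\;
Draw $\bar t$ uniformly from $\{0,\dots,T-1\}$\;
\For{$t=0,\dots,\bar t$}{
If $t\ge1$, draw a level $j_t\in\{0,\dots,J+1\}$ independently, with $\Prob(j_t\ge j)=2^{-j}$\;
(Lazy) If $t\ge1$, $j_t=J+1$, and $r_J<2$, set $c_i^{J+1}\leftarrow c_i^0$ for all $i$\;
(Lazy) For $j=\min\{j_t,J\},\dots,0$, set $c_i^j\leftarrow\textsc{Solve}_{i,j}(x_t)$ for all $i$. Put $c_{i,t}=c_i^0$\;
\eIf{$j_t=J+1$}{
$v_t\leftarrow$ weighted mean of $\widehat\nabla_xg_i(x_t,c_{i,t})$ over a cohort of size $S_{J+1}$\;}{
$\tau=\tau(t)\leftarrow\max\{s<t:j_s>j_t\}$\;
$v_t\leftarrow v_\tau\,+$ weighted mean of $\widehat\nabla_xg_i(x_t,c_{i,t})-\widehat\nabla_xg_i(x_\tau,c_{i,\tau})$ over a cohort of size $S_{j_t}$\;}
$x_{t+1}\leftarrow x_t-rv_t/\|v_t\|$, with $0/0=0$\;}
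\KwOut{$\theta_{\bar t}$ and $C_{\bar t}=(c_{i,\bar t})_i$, after one final activation of every client.}
\end{algorithm}

The lazy lines of Algorithm~\ref{alg} \emph{define} every client's stack in every round, using independent samples for each client, round, and level. A client \emph{computes} an entry only when it is activated and needs that entry, and it then stores the result. Entry $j$ at time $t$ was produced in the last round $s\le t$ with $j_s\ge j$. It depends only on $x_s$, its own samples, and the entries above it, which have not changed since round $s$. Hence any stack can be recovered from its base with at most $J+1$ calls to \textsc{Solve}, however long the client has been idle.

\begin{remark}
Nested penalties at geometric scales come from \citet{allenzhu}, and virtual full participation from \citet{pillutla}. Normalized steps, nested reference points, and random refreshes appear in \citet{fang}, \citet{zhou}, and \citet{page}, respectively. The new step is to compute different levels at different shared models and to renew level $j$ with probability $2^{-j}$. A renewal discards the finer penalties, and the resulting decrease pays for both the membership residual and the sampling error.
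\end{remark}

\subsection{Convergence Analysis}\label{sec:conv}

We use the three assumptions of \citet{di}.

\begin{assumption}[Blockwise Smoothness]\label{a1}
Each $f_i$ is continuously differentiable. The map $\nabla_\theta f_i(\cdot,c)$ is $L_1$-Lipschitz for every $c$, and $\nabla_cf_i(\theta,\cdot)$ is $\ell$-Lipschitz for every $\theta$.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{a2}
A query to client $i$ at $(\theta,c)$ uses a fresh sample. It returns unbiased estimates of $\nabla_\theta f_i$ and $\nabla_cf_i$ with variances at most $\sigma_1^2$ and $\sigma_2^2$.
\end{assumption}

\begin{assumption}[Gradient Diversity]\label{a3}
For all $(\theta,C)$, $\sum_ip_i\|\nabla_\theta f_i(\theta,c_i)-\nabla_\theta F(\theta,C)\|^2\le\delta^2$.
\end{assumption}

\citet{di} state membership smoothness in the $\ell_1$ norm with a constant $L_2$. Their condition implies ours with $\ell=\max_i(KL_2+2\lambda d_{ii})/p_i$. No Lipschitz condition across the blocks is assumed. Fix $L\ge L_1+\ell+\delta+\Lambda$ and take $\rho\le\ell$.

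With $N(c)$ the normal cone of $\Delta^K$ at $c$, our criterion is the KKT residual
\[
\cR(\theta,C)=\|\nabla_\theta F(\theta,C)\|+\sum_{i=1}^M\dist\big(0,\nabla_{c_i}F(\theta,C)+N(c_i)\big).
\]

\begin{remark}
The criterion of \citet{di} is $\|\nabla_\theta F\|^2+\eta^{-2}\|C-C^+\|_1^2$, where $C^+$ is an exact entropic step of size $\eta$. It is at most $\cR^2$ for every $\eta$. Indeed, for $n\in N(c_i)$, Pinsker's inequality gives
\[
\eta^{-1}\|c_i-c_i^+\|_1^2\le\langle\nabla_{c_i}F,c_i-c_i^+\rangle\le\|\nabla_{c_i}F+n\|\,\|c_i-c_i^+\|_1 .
\]
There is no converse, because the entropic step fixes every vertex of the simplex.
\end{remark}

An \emph{activation} is the participation of one client in one round. Put
\[
\kappa=\min\{\sqrt M,\ L/\eps\},\qquad A_\rho=M+\frac{(\kappa L+\rho M)\Delta_F}{\eps^2}.
\]
The notation $\tO$ hides powers of $\log(L/\eps)$ and factors depending only on $K$. All proofs are in Section~\ref{app}.

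\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $0<\eps\le\min\{L,\Delta_F\}/4$. For a suitable $\alpha$, run Algorithm~\ref{alg} three times and keep the output with the smallest estimated residual. Then $\E\cR^2\le\eps^2$. The procedure takes $\tO(L\Delta_F/\eps^2)$ rounds. In expectation it uses $\tO(A_\rho)$ activations and
\begin{equation}\label{eq:cost}
\tO\bigg(\frac{\sigma_1^2L\Delta_F}{\eps^4}+A_\rho\Big(\frac{\sigma_2^2}{\eps^2}+\min\Big\{\kappa,\frac L\rho\Big\}\Big)\bigg)
\end{equation}
queries. For fixed $M$, the hidden factors stay bounded as $\eps\to0$.
\end{theorem}

Thus on every fixed instance covered by \citet{di}, an average budget of $n$ queries per client gives $\E\cR^2=O(n^{-1/2})$, with no floor. The only part of the $\eps^{-4}$ term that is linear in $M$ carries the factor $\rho$. The next theorem uses the small dimension of the simplex in place of convexity.

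\begin{theorem}\label{thm:smallK}
Under the hypotheses of Theorem~\ref{thm:main}, and whatever the value of $\rho$, variants of the procedure attain $\E\cR^2\le\eps^2$ at the following expected costs.
\begin{enumerate}
\item[(a)] If $K\le3$: $\tO(A_0)$ activations and $\tO\big(\sigma_1^2L\Delta_F\eps^{-4}+A_0(\sigma_2^2\eps^{-2}+L/\eps)\big)$ queries.
\item[(b)] If $K\ge4$ and $K,L,\Delta_F,\sigma_1,\sigma_2$ are fixed: $\tO\big((M+\eps^{-4})\,\eps^{-4+8/(K+3)}\big)$ queries as $\eps\to0$, uniformly in $M$.
\end{enumerate}
\end{theorem}

Substituting into these bounds gives the following.

\begin{corollary}\label{cor}
Suppose that $\rho=0$ or $K\le3$, that $\sigma_1,\sigma_2\le\sigma$, and that $\sigma^2\ge L\eps$. Then $\tO(N^\star)$ expected queries suffice, where
\[
N^\star=\frac{\sigma^2}{\eps^2}\Big(M+\min\Big\{\sqrt M,\frac L\eps\Big\}\frac{L\Delta_F}{\eps^2}\Big).
\]
\end{corollary}

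In terms of the average budget $n$ per client, and up to constants and logarithms, this reads
\[
\E\cR^2\lesssim\frac1n+\min\Big\{\frac1{M^{1/4}\sqrt n},\ \frac1{(Mn)^{2/5}}\Big\}.
\]
The corresponding rates are $n^{-1/2}+M\sigma_2^2$ in \citet{di} and $n^{-1/2}$ in \citet{chen}.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $K\ge2$, $\eps\le\min\{L,\Delta_F,\sigma\}/C_0$, and $\kappa^2\ge C_0\log(\sigma^2L\Delta_F/\eps^4)$. Consider the instances, with $\theta$ of any dimension, that satisfy Assumptions~\ref{a1}--\ref{a3} with
\[
\lambda=\rho=0,\qquad L_1+\ell+\delta\le L,\qquad\sigma_1,\sigma_2\le\sigma,\qquad p_i\in[1/(2M),2/M],
\]
and have initial gap at most $\Delta_F$. Any adaptive randomized algorithm that attains $\E\cR^2\le\eps^2$ on all of them makes $\Omega(N^\star)$ expected queries on one of them.
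\end{theorem}

\begin{remark}
The bound holds with unlimited communication, and even if a query also returns the value of the sample loss. The proof uses the chain method of \citet{carmon}, the Bernoulli oracle of \citet{arjevani}, and a cone that hides a direction, as in \citet{kornowski}. The new ingredient is that each link of the chain is unlocked by order $\kappa^2$ bits spread across the memberships. Reading one bit costs order $\sigma^2/\eps^2$ queries.
\end{remark}

\section{Conclusion}

The noise floor and the full-participation requirement in the theory of \texttt{PPFL} can both be removed. For convex memberships, and for $K\le3$, Corollary~\ref{cor} and Theorem~\ref{thm:lower} determine the total gradient complexity up to logarithms in their common range of parameters.

Several limitations remain. First, the savings concern total work and activations, and we claim no gain in parallel time. We do not count arithmetic and have run no experiments. Second, for $K\ge4$, $\rho\asymp L$, and moderate $M$, our bound is still of order $M\eps^{-4}$, and we do not claim that it or Theorem~\ref{thm:smallK}(b) is optimal. Third, like \citet{di}, we add the weighted residuals of the clients, whereas \citet{chen} control their root mean square, which is stronger. Fourth, $\Lambda$ suits dense affinities such as cosine similarities and can be large for sparse graphs. Finally, the lower bound concerns Assumption~\ref{a2} and does not exclude faster methods for uniformly smooth sample losses.

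\appendix
\renewcommand{\thesection}{O\arabic{section}}
\renewcommand{\theequation}{O\arabic{equation}}
\renewcommand{\thelemma}{O\arabic{lemma}}
\setcounter{equation}{0}

\section{Proof of Theorems}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove a descent inequality, then bound the error of $v_t$, and then combine the two. Two auxiliary lemmas follow the main proof.

We have $2\lambda d_{ii}/p_i=\Lambda\sum_jp_j\langle\psi_i,\psi_j\rangle\le\Lambda$. Hence each $g_i$ is $L$-smooth in $x$ and in $c$ separately, and $g_i(x,\cdot)+\frac\rho2\|\cdot\|^2$ is convex. Also
\begin{equation}\label{eq:div}
\sum_ip_i\|\nabla_xg_i(x,c_i)-\nabla_xG(x,C)\|^2\le\delta^2+\Lambda^2\le L^2 .
\end{equation}
By Eq.~\eqref{eq:lift}, $\nabla_\theta G=\nabla_\theta F$ and $\|\nabla_{c_i}G-\nabla_{c_i}F\|\le p_i\|\nabla_UG\|$. Therefore
\begin{equation}\label{eq:transfer}
\cR(\theta,C)\le2\|\nabla_xG(x,C)\|+\sum_ip_i\dist\big(0,\nabla_cg_i(x,c_i)+N(c_i)\big).
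\end{equation}

We analyze the process in which all stacks are computed, continued through round $T$. Lazy evaluation gives the same output. With the stacks as they stand at the end of round $t$, put
\begin{gather*}
\nabla_t=\nabla_xG(x_t,C_t),\qquad e_t=v_t-\nabla_t,\qquad u_{i,l,t}=\|c_{i,t}-c_i^{l+1}\|/r_l,\\
Q_{t,l}=\sum_ip_iu_{i,l,t}^q,\qquad Q_t=\sum_{l=0}^JQ_{t,l}.
\end{gather*}
For a sequence $X_t$, write $\overline X=\frac1T\sum_{t<T}\E X_t$. A round with $j_t=J+1$ is a \emph{top round}. By Lemma~\ref{lem:solve}, the output $\hat c$ of $\textsc{Solve}_{i,j}(x)$ satisfies, for every $c\in\Delta^K$ determined before the call,
\begin{equation}\label{eq:solve}
\E h_{i,j}(x,\hat c)\le h_{i,j}(x,c)+\alpha r_j\big(1+3\|c-c_i^{j+1}\|^2/r_j^2\big).
\end{equation}

\begin{lemma}\label{lem:descent}
$\overline{\|\nabla\|}+\alpha\overline Q\le2\overline{\|e\|}+19(J+1)\alpha$.
\end{lemma}

\begin{proof}
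Let $V_t=\sum_ip_ih_{i,0}(x_t,c_{i,t})$, so that $V_t\ge\inf F$. Let $V_t'$ be the same expression with $x_{t+1}$ in place of $x_t$. Smoothness in $x$ gives
\begin{equation}\label{eq:xstep}
V_t'\le V_t-r\|\nabla_t\|+2r\|e_t\|+\alpha r/2 .
\end{equation}

Condition on the first $t+1$ rounds and on $j_{t+1}=j\le J$. At level $j$, apply Eq.~\eqref{eq:solve} with comparator $c_{i,t}$. The function $h_{i,j}$ omits the old penalties with $l<j$. At each level $l<j$, use the new $c_i^{l+1}$ as comparator. At that point $h_{i,l}=h_{i,l+1}$, so the loss is at most $\alpha r_l$. Since $u^2\le1+u^q$ and $\sum_{l<j}r_l\le r_j$,
\begin{equation}\label{eq:renew}
\E V_{t+1}\le V_t'-5\alpha\sum_{l<j}r_lQ_{t,l}+\alpha r_j(3Q_{t,j}+5).
\end{equation}
For a top round we claim
\begin{equation}\label{eq:top}
\E V_{t+1}\le V_t'-5\alpha\sum_{l\le J}r_lQ_{t,l}+13\alpha r_J .
\end{equation}
If $r_J<2$, the base becomes $c_{i,t}$. All old penalties then disappear, and the solves lose at most $2\alpha r_J$. If $r_J\ge2$, then Eq.~\eqref{eq:renew} holds with $j=J$, and $Q_{t,J}\le1$ because the simplex has diameter $\sqrt2$. This proves Eq.~\eqref{eq:top} in both cases.

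For $l\le J$, we have $\Prob(j_{t+1}=l)=\Prob(j_{t+1}>l)=2^{-l-1}$. Averaging over the level gives
\[
\E V_{t+1}\le V_t'+\alpha r\big(-\tfrac52Q_t+\tfrac32Q_t+\tfrac52(J+1)+\tfrac{13}2\big)\le V_t'-\alpha rQ_t+9(J+1)\alpha r .
\]
In round $0$ the solves lose at most $2\alpha r_J\le8\alpha$, so $\E V_0-\inf F\le9\Delta_F$. Combine with Eq.~\eqref{eq:xstep}, sum over $t<T$, and divide by $rT\ge\Delta_F/\alpha$.
\end{proof}

\begin{lemma}\label{lem:error}
$\overline{\|e\|}\le133(J+1)\alpha+\alpha\overline Q^{1/2}$.
\end{lemma}

\begin{proof}
Let $\zeta_s=e_s$ in a top round and $\zeta_s=e_s-e_{\tau(s)}$ otherwise. Then $e_t$ is the sum of $\zeta_s$ along the chain $t,\tau(t),\tau(\tau(t)),\dots$. A round $s$ lies on this chain only if all levels in $(s,t]$ are smaller than $j_s$. Given the process through round $s$, the expected number of such $t\ge s$ is at most $2^{j_s}$. Hence
\begin{equation}\label{eq:chain}
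\sum_{t<T}\E\|e_t\|\le\sum_{s<T}\E\big[2^{j_s}\|\zeta_s\|\big].
\end{equation}

Condition on everything that precedes the cohort draw in round $s$, including all the new stacks. By the choice of batch sizes, query noise adds at most $\alpha$ to $\E\|\zeta_s\|$ for each of the one or two evaluation points. A full cohort has no sampling error. In a top round with a partial cohort, Eq.~\eqref{eq:div} bounds the sampling error by $L/\sqrt{S_{J+1}}\le\alpha$. So top rounds have $\E\|\zeta_s\|\le2\alpha$.

Now let $j_s=j\le J$ with $S_j<M$, which forces $\beta=5\sqrt K\log_2(1/r)$. Put $\tau=\tau(s)$ and $D_i=\nabla_xg_i(x_s,c_{i,s})-\nabla_xg_i(x_\tau,c_{i,\tau})$. The entry $c_i^{j+1}$ is the same at the ends of rounds $\tau$ and $s$. Thus $\|c_{i,s}-c_{i,\tau}\|\le r_j(u_{i,j,s}+u_{i,j,\tau})$, and Lemma~\ref{lem:cross} gives $\|D_i\|\le B_i(a+b_i)$, where
\[
a=r(s-\tau)+6r_j,\qquad b_i=r_j\big[(u_{i,j,s}-2)_++(u_{i,j,\tau}-2)_+\big].
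\]
Split $D_i=D_i'+D_i''$ with $\|D_i'\|\le B_ia$ and $\|D_i''\|\le B_ib_i$.

The variance of $D_i'$ under $i\sim p$ is
\[
\tfrac12\sum_{i\ne k}p_ip_k\|D_i'-D_k'\|^2\le2\sum_ip_i(1-p_i)B_i^2a^2\le2\beta^2L^2a^2 .
\]
So the first part has expected sampling error at most $\sqrt2\,La2^{-j}$.

The second part has expected sampling error at most
\[
\sum_{i\ne k}p_ip_k\|D_i''-D_k''\|\le2\sum_ip_i(1-p_i)B_ib_i\le2\beta Lr_j2^{1-q/2}\big(\sqrt{Q_s}+\sqrt{Q_\tau}\big).
\]
Here we used the Cauchy--Schwarz inequality and $(u-2)_+^2\le2^{2-q}u^q$. Since $\beta2^{-q/2}=2^{-3J-4}$, the conditional expectation of $\|\zeta_s\|$ is at most
\[
2\alpha+\sqrt2\,\alpha\big(2^{-j}(s-\tau)+6\big)+\alpha2^{-2J-2}\big(\sqrt{Q_s}+\sqrt{Q_\tau}\big).
\]

We have $\E[s-\tau\mid j_s=j]\le2^{j+1}$, so the first two terms average to at most $14\alpha$. Also $\E2^{j_s}=(J+3)/2$ for $s\ge1$, and $2^{j_0}\le8/r\le8T$. These terms and the top rounds therefore contribute at most $133(J+1)\alpha T$ to Eq.~\eqref{eq:chain}.

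A round can serve as $\tau(s)$ only until the next top round. That waiting time is independent of the past and has mean $2^{J+1}$. So the last term contributes at most
\[
\alpha2^{-J-2}(1+2^{J+1})\sum_{s<T}\E\sqrt{Q_s}\le\alpha T\,\overline Q^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} The two lemmas and $2\overline Q^{1/2}\le\overline Q/2+2$ give $\overline{\|\nabla\|}+\alpha\overline Q/2=O((J+1)\alpha)$. Every round ends its stack update with one step of Eq.~\eqref{eq:step}, from $c_i^1$ to $c_{i,t}$. Let $n_{i,t}$ be the gradient noise in that step, so that $\E\|n_{i,t}\|\le\alpha$. The optimality condition of the step, with $\rho\le L$ and $\rho r_J\le2\alpha$, gives
\[
\dist\big(0,\nabla_cg_i(x_t,c_{i,t})+N(c_{i,t})\big)\le\|n_{i,t}\|+6\alpha u_{i,0,t}+2\alpha u_{i,J,t}+5q\alpha\sum_{l=0}^Ju_{i,l,t}^{q-1}.
\]
Both $u$ and $u^{q-1}$ are at most $1+u^q$. By Eq.~\eqref{eq:transfer}, one run satisfies $\E\cR\le\mu$ with $\mu=O(q(J+1)\alpha)$.

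\emph{Selection.} We use the two-phase idea of \citet{gl}. For three independent runs, Markov's inequality gives $\Prob(\min_k\cR_k>y)\le(\mu/y)^3$. Hence $\E\min_k\cR_k^2\le3\mu^2$. At each output, let every client estimate its two gradients with batches of $1+\lfloor p_i\sigma_1^2/\alpha^2\rfloor$ and $1+\lfloor\sigma_2^2/\alpha^2\rfloor$ queries. Insert these estimates in the definition of $\cR$ to obtain $\widehat\cR_k$. Distance functions are $1$-Lipschitz, so $\E(\widehat\cR_k-\cR_k)^2\le4\alpha^2$. The selected residual is at most $\min_k\cR_k+2\max_k|\widehat\cR_k-\cR_k|$, and its second moment is $O(q^2(J+1)^2\alpha^2)$.

Both $q$ and $J+1$ are $O(\min\{\log(KL/\alpha),\log(2M)\})$. So $\E\cR^2\le\eps^2$ holds for
\[
\alpha=\frac{\eps}{C\min\{\log(KL/\eps),\log(2M)\}^2}
\]
with a large absolute constant $C$.

\emph{Cost.} Round $0$, the output, and the selection use $O(M)$ activations. Any other round has expected cohort size $O(\beta^22^J+2^{-J}S_{J+1})$. If $r_J\ge2$, then $2^{-J}S_{J+1}=2^J$. If $r_J<2$, then $2^J\ge\min\{\sqrt M,L/\rho\}$, so $2^{-J}M\le2^J+\rho M/L$. Since $2^J=\tO(\min\{\kappa,L/\rho\})$, the expected total is $\tO(A_\rho)$.

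The base changes only in rounds in which all clients are active, so every client always knows its base. An activation needs at most two stacks: those of rounds $t$ and $\tau(t)$, or of rounds $t-1$ and $t$ when the base changes. It therefore makes at most $2(J+1)$ calls to \textsc{Solve}, each with at most $2^J+\sigma_2^2/\alpha^2$ queries. Shared gradients take at most two queries per activation and $2\sigma_1^2/\alpha^2$ further queries per round. This proves Eq.~\eqref{eq:cost}. For fixed $M$, the quantities $\beta$, $J$, and $\eps/\alpha$ are bounded, which gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:solve}
Eq.~\eqref{eq:solve} holds. For $j=0$ it also holds if the algorithm uses $\rho=0$ and $g_i(x,\cdot)$ is not convex.
\end{lemma}

\begin{proof}
This is the standard analysis of the stochastic proximal gradient method. Write $h=h_{i,j}(x,\cdot)=\tilde g+P_{i,j}$, where $\tilde g$ is convex and $2L$-smooth. Let $n_k$ be the noise in step $k$, so that $\E\|n_k\|^2\le2^j\alpha^2$. Smoothness and Young's inequality give
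\[
\tilde g(y_{k+1})\le\tilde g(y_k)+\langle\nabla\tilde g(y_k)+n_k,y_{k+1}-y_k\rangle+2L\|y_{k+1}-y_k\|^2+\|n_k\|^2/(4L).
\]
The objective in Eq.~\eqref{eq:step} is $4L$-strongly convex. Comparing its minimizer with $c$ and using the convexity of $\tilde g$, we obtain
\[
h(y_{k+1})\le h(c)+2L\big(\|c-y_k\|^2-\|c-y_{k+1}\|^2\big)+\langle n_k,c-y_k\rangle+\|n_k\|^2/(4L).
\]
Take expectations, average over $k<2^j$, and apply Jensen's inequality. The expected excess over $h(c)$ is at most $\alpha r_j(2\|c-y_0\|^2/r_j^2+1/4)$. For $j=0$ no averaging is needed. Using $L$-smoothness in place of convexity then changes the coefficient $2$ to $5/2$.
\end{proof}

The last lemma recovers, up to a logarithm, the cross-smoothness that we did not assume. Its doubling argument is the classical one behind Marchaud's inequality.

\begin{lemma}\label{lem:cross}
For every $x$ there are numbers $B_i\ge0$ with $\sum_ip_i(1-p_i)B_i^2\le25KL^2\log_2^2(1/r)$ such that, for all $x',c,c'$,
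\[
\|\nabla_xg_i(x,c)-\nabla_xg_i(x',c')\|\le B_i\big(\|x-x'\|+\|c-c'\|+2r\big).
\]
\end{lemma}

\begin{proof}
Let $\omega_i$ be the diameter of the compact set $\{\nabla_xg_i(x,c):c\in\Delta^K\}$. Choose $X_i$ independently and uniformly from two points that attain this diameter. Eq.~\eqref{eq:div} holds for every $C$, so
\[
L^2\ge\tfrac12\sum_{i\ne k}p_ip_k\E\|X_i-X_k\|^2\ge\tfrac14\sum_ip_i(1-p_i)\omega_i^2 .
\]

For $m,a\in\Delta^K$, let $c(s)=m+s(a-m)$ and $\gamma(s)=\nabla_xg_i(x,c(s))$. Fix a unit vector $v$ and $0<t\le1/2$. The quotient $[g_i(x+tv,c(s))-g_i(x,c(s))]/t$ differs from $\langle\gamma(s),v\rangle$ by at most $Lt/2$. Each term in its numerator has second difference at most $2Lt^2$ in absolute value over $s=0,t,2t$. Hence $\|\gamma(2t)-2\gamma(t)+\gamma(0)\|\le6Lt$.

It follows that $D(t)=\|\gamma(t)-\gamma(0)\|/t$ satisfies $D(t)\le D(2t)+3L$. Since $D\le2\omega_i$ on $(1/2,1]$, we get $D(h)\le2\omega_i+3L\log_2(1/h)$ for $0<h\le1$.

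Given $c\ne c'$, put $h=\|c-c'\|_1/2$, $a=(c-c')_+/h$, and $a'=(c'-c)_+/h$. Then $c=(1-h)m+ha$ and $c'=(1-h)m+ha'$ for some $m\in\Delta^K$. Since $r\le1/4$, we have $h\log_2(1/h)\le(h+r)\log_2(1/r)$. Therefore
\[
\|\nabla_xg_i(x,c)-\nabla_xg_i(x,c')\|\le2(h+r)\big(2\omega_i+3L\log_2(1/r)\big).
\]
Take $B_i=\sqrt K(2\omega_i+3L\log_2(1/r))\ge L$. The claimed inequality follows from $2h\le\sqrt K\|c-c'\|$ and smoothness in $x$. The bound on the $B_i$ follows from Minkowski's inequality and $\log_2(1/r)\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smallK}}

Convexity entered the preceding proof only through Eq.~\eqref{eq:solve}. In low dimension a global search provides the same inequality.

\begin{lemma}\label{lem:net}
Let $g$ be $L$-smooth on $\Delta^K$, with stochastic gradients of variance at most $\sigma_2^2$, and let $P$ be known and continuous. Let $y\in\Delta^K$, $0<\gamma\le L/4$, and $\gamma/L\le R_0\le4$. With
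\[
\tO\big((\sigma_2^2/\gamma^2+L/\gamma)(L/\gamma)^{(K-3)_+/2}\big)
\]
queries, where the logarithms are in $L/\gamma$, one can find $\hat c$ such that for all $c\in\Delta^K$,
\[
\E(g+P)(\hat c)\le(g+P)(c)+\gamma R_0\big(1+3\|c-y\|^2/R_0^2\big).
\]
\end{lemma}

\begin{proof}
Let $n=\lceil\log_4(32L/\gamma)\rceil$ and $\gamma'=\gamma/(336n\sqrt K)$. Consider the radii $R=R_0,2R_0,\dots$, up to the first one that is at least $2$. All are at most $4$. For each $R$, build a tree with root $y$. Its nodes at depth $k=1,\dots,n$ form a $2^{-k}R$-net of $\{c\in\Delta^K:\|c-y\|\le R\}$ with at most $(3\cdot2^k)^{K-1}$ points. Join each node to a nearest node at the preceding depth. An edge at depth $k$ has length at most $2^{1-k}R$.

Estimate the mean of $\nabla g$ along each edge at depth $k$ by querying the midpoints of $b_k$ equal subintervals, where
\[
b_k=\big\lceil4^{-k}(2\sigma_2^2/\gamma'^2+12L/\gamma')\big\rceil .
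\]
The mean squared error is at most $\sigma_2^2/b_k+(2^{3-k}L/b_k)^2\le(2^k\gamma')^2$. Also estimate $\nabla g$ at each node of depth $n$ from $b_n$ queries.

Repeat every estimate $m$ times and take coordinatewise medians. Here $m\ge3$ is the least odd integer with $2^m$ at least the number of estimated scalars. Let $X$ be the largest scalar error, measured in units of $2^k\gamma'$ at depth $k$. By Chebyshev's inequality, a median errs by more than $t\ge1$ units with probability at most $2^mt^{-m}$. So $\Prob(X>t)\le(4/t)^3$ for $t\ge4$, and $\E X^2\le48$. The number of queries is $\tO(\sum_k2^{k(K-1)}b_k)$, which has the stated order.

Call a triple $(c,R,z)$ admissible if $z$ has depth $n$ in tree $R$, $\|c-z\|\le2^{-n}R$, and $R\le2(R_0+\|c-y\|)$. These triples form a compact set. Every $c\in\Delta^K$ occurs in one: take the smallest radius $R\ge\|c-y\|$. For an admissible triple, estimate $g(c)-g(y)$ by summing the estimated increments along the path to $z$ and adding the estimated linear term from $z$ to $c$. The error is at most
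\[
R\big(3n\sqrt K\gamma'X+2L4^{-n}\big)\le Z(R_0+\|c-y\|),\qquad Z:=6n\sqrt K\gamma'X+4L4^{-n},
\]
and $\E Z^2\le\gamma^2/16$.

Let $\hat c$ come from the admissible triple that minimizes this estimate plus $P(c)+\gamma\|c-y\|^2/R_0$. With $u=\|c-y\|/R_0$ and $\hat u=\|\hat c-y\|/R_0$,
\[
(g+P)(\hat c)-(g+P)(c)\le R_0\big[\gamma u^2+Z(2+u)+Z\hat u-\gamma\hat u^2\big]\le R_0\big[\gamma u^2+Z(2+u)+Z^2/(4\gamma)\big].
\]
The expectation of the right side is at most $\gamma R_0(1+3u^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smallK}]
(a) Run Algorithm~\ref{alg} with $\rho=0$. For $j\ge1$, replace $\textsc{Solve}_{i,j}$ by Lemma~\ref{lem:net} with $(P,y,\gamma,R_0)=(P_{i,j},c_i^{j+1},\alpha,r_j)$. Keep level $0$ unchanged. By Lemmas~\ref{lem:solve} and~\ref{lem:net}, Eq.~\eqref{eq:solve} holds at every level. The proof of Theorem~\ref{thm:main} applies, and each solve costs $\tO(\sigma_2^2/\alpha^2+L/\alpha)$ queries.

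(b) We combine coarse global search with local descent, in the spirit of \citet{vavasis}. Run the algorithm with $J=0$, $\rho=0$, and $S_1=\lceil r^{-2}\rceil$. Put $\gamma=\alpha^{8/(K+3)}$ and $\vartheta=\alpha r/\gamma$. For small $\alpha$ we have $\gamma\le L/4$ and $\vartheta\le1$. In each top round $t\ge1$, the server declares a \emph{restart} with probability $\vartheta$. In a restart, each base is set to the output of Lemma~\ref{lem:net} for $g_i(x_t,\cdot)$, with $P=0$, $R_0=2$, and $y$ the barycenter. Otherwise the base is set to $c_i^0$ as before.

A restarted base has expected value at most $\min_cg_i(x_t,c)+5\gamma$. The expected loss in a top round is thus at most $2\alpha r+5\vartheta\gamma=7\alpha r$, so Eq.~\eqref{eq:top} still holds. We also have $L/\sqrt{S_1}\le\alpha$. Lemmas~\ref{lem:descent} and~\ref{lem:error}, and the accuracy and selection arguments, are therefore unchanged.

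An activated client recovers its stacks by computing the last restart and replaying the later rounds, or replaying from round $0$ if there was no restart. The expected number of replayed rounds is $O(1/\vartheta)$, and each costs $O(\alpha^{-2})$ queries. The expected recovery cost is
\[
\tO\big(\gamma^{-(K+1)/2}+\gamma\alpha^{-4}\big)=\tO\big(\alpha^{-4+8/(K+3)}\big).
\]
There are $O(\alpha^{-2})$ rounds, each with cohort size deterministically $\tO(\alpha^{-2})$, and $O(M)$ final activations. Multiplying gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a normalized instance, verify its constants, and show that its residual is large until the last link of a chain is reached. We then rescale and count queries. Notation in this subsection is local, and all implied constants are absolute.

Let $\eta>0$ be a small absolute constant and let $k$ be a sufficiently large integer with $m=k^2\le M$. Put $R=13k/\eta$. For now each membership is a scalar $c\in[-D,D]$, with $D\ge k$. Divide the clients into $m$ groups whose sizes differ by at most one. Give each group total weight $1/m$, shared equally among its members.

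Draw independent uniform vectors $s_1,\dots,s_{N+1}\in\{\pm1\}^m$ and $u_1,\dots,u_N\in\{\pm1/k\}^m$. Call the draw \emph{valid} if $\|s_t-s_{t'}\|>k/2$ for all $t<t'\le N$. The shared variable is $\theta=(w_1,\dots,w_N,z)$, with each block in $\R^m$. For a scalar or vector $v$, let $H(v)=\sqrt{1+\|v\|^2}$. Define
\[
y_t=\langle u_t,w_t\rangle-\tfrac12H(w_t),\qquad H_\pm(c)=\tfrac12\big[H(c-k)\pm H(c+k)\big].
\]
We use three cutoff functions.
\begin{itemize}
\item $\phi:\R^m\to[0,1]$ is smooth and radial. It equals $1$ for $\|v\|\le1/8$ and $0$ for $\|v\|\ge1/4$, and its first two derivatives are $O(1)$. Put $\phi_t=\phi(z-s_t/k)$. In a valid draw these functions have disjoint supports.
\item $\Psi$ is smooth, zero on $(-\infty,0]$, and constant on $[R+4,\infty)$. It satisfies $0\le\Psi'\le1$, $\Psi'=1$ on $[1,R+3]$, and $\Psi''=O(1)$.
\item $\Gamma(y)=\sin^2(\pi(y-1)/(2R))$ on $[1,R+1]$. It equals $0$ to the left of this interval and $1$ to the right. Put $\Gamma_t=\Gamma(y_t)$ and $\Gamma_0=1$.
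\end{itemize}
For a group $a$, let
\[
b_a=\sum_{t=0}^Ns_{t+1,a}\,\Gamma_t\prod_{t<\tau\le N}(1-\Gamma_\tau)\in[-1,1].
\]
Thus $b_a$ is the mean of $s_{t+1,a}$ when the indices are switched on independently with probabilities $\Gamma_\tau$ and $t$ is the last index that is on. With $\xi\sim\mathrm{Bernoulli}(\vartheta)$, a client in group $a$ has the sample loss
\begin{equation}\label{eq:hard}
\eta\sum_{t=1}^N\Big[\tfrac14H(w_t)-\Psi(y_t+2\phi_t)\Big]+\tfrac12\|z\|^2-z_ac+\tfrac12(|c|-k)_+^2+H_+(c)+\frac\xi\vartheta\,b_aH_-(c).
\end{equation}
Let $\bar f_i$ be its expectation and $\bar F=\sum_ip_i\bar f_i$. Let $\bar\cR$ be the KKT residual for the constraints $c_i\in[-D,D]$.

\begin{lemma}\label{lem:constants}
For a valid draw, $\bar f_i$ is convex in $c$ and $O(1)$-smooth in $\theta$ and in $c$ separately. The diversity constant is $O(D)$, the variances are $O(1/\vartheta)$, and $\bar F(0,0)-\inf\bar F\le20Nk$.
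\end{lemma}

\begin{proof}
The function $H_++b_aH_-$ is a convex combination of $H(c-k)$ and $H(c+k)$. This gives convexity and smoothness in $c$. Also $|H_-|\le k$ and $|H_-'|\le1$.

The probabilistic description of $b_a$ gives, for $t<t'$,
\[
\Big|\frac{\partial b_a}{\partial\Gamma_t}\Big|\le2\prod_{\tau>t}(1-\Gamma_\tau),\qquad\Big|\frac{\partial^2b_a}{\partial\Gamma_t\partial\Gamma_{t'}}\Big|\le2\prod_{\tau>t,\ \tau\ne t'}(1-\Gamma_\tau).
\]
Moreover, $\Gamma'^2=(\pi/R)^2\Gamma(1-\Gamma)$. So $|\partial b_a/\partial y_t|^2$ is at most $4(\pi/R)^2$ times the probability that $t$ is the last index on. Likewise, the squared mixed derivative in $y_t,y_{t'}$ is at most $4(\pi/R)^4$ times the probability that $t,t'$ are the last two indices on. Each family of probabilities sums to at most one. The diagonal second derivatives are $O(R^{-2})$ almost everywhere. As a function of $y$, therefore, $b_a$ has gradient $O(1/R)$ and Hessian $O(R^{-2})$ in operator norm.

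Each $y_t$ depends only on $w_t$, with gradient norm at most $3/2$ and Hessian norm at most $1/2$. Hence $b_aH_-$ has gradient and Hessian $O(k/R)=O(1)$ in $\theta$. The first sum in Eq.~\eqref{eq:hard} has Hessian $O(1)$, since it separates over the $w_t$ and locally at most one term depends on $z$. The client-dependent part of the shared gradient has norm at most $|c|+O(1)$. The gradient noise is $(\xi/\vartheta-1)\nabla(b_aH_-)$. This proves the claims on smoothness, diversity, and variance.

Finally, put $\bar c_a=\sum_{i\in a}p_ic_i$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\|z\|^2-\langle z,\bar c\rangle\ge-\frac1{2m}\sum_ip_ic_i^2\ge-1-\frac1m\sum_ip_i(|c_i|-k)_+^2 .
\]
So $\bar F\ge\eta N/4-\eta N(R+4)-1$, whereas $\bar F(0,0)=\eta N/4+H(k)$.
\end{proof}

\begin{lemma}\label{lem:large}
For a valid draw, $y_N\le0$ implies $\bar\cR\ge\eps_0:=\eta/14$.
\end{lemma}

\begin{proof}
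Suppose that $\bar\cR<\eps_0$. Let $t<N$ be the last index with $y_t>1$, and let $t=0$ if there is none. Write $\hat w=w/H(w)$. Then $\nabla y_\tau=u_\tau-\hat w_\tau/2$ has norm at least $1/2$.

Suppose first that $t\ge1$ and $y_t<R+1$. Then $\Psi'(y_t+2\phi_t)=1$, and $|H_-\,\partial b_a/\partial y_t|\le\pi k/R\le\eta/4$. Hence $\|\nabla_{w_t}\bar F\|\ge\frac34\eta\cdot\frac12-\frac\eta4>\eps_0$, a contradiction.

So $t=0$ or $y_t\ge R+1$, and in both cases $b_a=s_{t+1,a}$ for every $a$. We show that $\zeta=\|z-s_{t+1}/k\|$ is at most $1/8$. For $i$ in group $a$, put
\[
d_i=c_i-ks_{t+1,a},\qquad\mu_i=|H'(d_i)|+(|c_i|-k)_+,\qquad\mu=\sum_ip_i\mu_i .
\]
The number $H'(d_i)$, the derivative of $\frac12(|c_i|-k)_+^2$, and any normal vector at $c_i$ never have opposite signs. Therefore
\[
\mu\le\eps_0+\|z\|_1/m\le\eps_0+(1+\zeta)/k .
\]
Next, $|d_i|\le d_i'+\mu_i$, where $d_i'=\min\{|d_i|,2k\}\le1+3k\mu_i$. The vector $(\sum_{i\in a}p_id_i')_a$ has maximum norm at most $2/k$ and $\ell_1$ norm at most $1+3k\mu$. Using $\sqrt v\le\frac1{40}+10v$, we get
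\[
\|\bar c-s_{t+1}/k\|\le\mu+\sqrt{2/k+6\mu}\le\tfrac1{40}+20/k+61\mu .
\]
The gradient in $z$ gives $\|z-\bar c\|\le\eps_0+O(\eta)$. Altogether $\zeta\le\frac1{40}+O(\eta)+(81+61\zeta)/k$. For small $\eta$ and large $k$ this yields $\zeta\le1/8$, so $\phi_{t+1}=1$.

Now let $w=w_{t+1}$ and $y=y_{t+1}\le1$. Then $\nabla_w\bar F=\frac\eta4\hat w-\eta\Psi'(y+2)\nabla y$. If $y\ge-1$, then $\Psi'(y+2)=1$ and the norm is at least $\eta/4$. If $y<-1$, then $\|w\|>1/3$ and
\[
\langle\nabla y,\hat w\rangle=\frac{y+1/(2H(w))}{H(w)}<0 .
\]
In that case $\|\nabla_w\bar F\|\ge\frac\eta4\|\hat w\|\ge\eta/(4\sqrt{10})$. Both bounds exceed $\eps_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Scaling.} For a large absolute constant $A$, set
\begin{gather*}
\eps_1=4\eps/\eps_0,\qquad\nu=A\eps_1/L,\qquad D=1/(\sqrt2\,\nu),\qquad\vartheta=A\eps_1^2/\sigma^2,\\
k=\lfloor\min\{\sqrt M,D\}\rfloor,\qquad N=\lfloor\Delta_F/(20\eps_1\nu k)\rfloor .
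\end{gather*}
If $C_0$ is large, then $\vartheta\le1$, $k=\Theta(\kappa)$ is large, and $N\ge1$ because $\nu k\le1$. For $c\in\Delta^K$, let $\chi(c)$ be the difference of its first two coordinates divided by $\sqrt2$. Define
\[
f_i(\theta,c)=\eps_1\nu\,\bar f_i\big(\theta/\nu,\chi(c)/\nu\big),
\]
and scale the sample losses in the same way. Start at $\theta=0$ with uniform memberships. By Lemma~\ref{lem:constants}, every valid draw belongs to the class in the theorem.

Let $e_1,\dots,e_K$ be the vertices of the simplex. Unless $\chi(c)$ is maximal, some feasible unit direction $(e_1-e_j)/\sqrt2$ increases $\chi$ at rate at least $1/2$. The symmetric statement holds for decreasing $\chi$. Hence $\cR\ge\eps_1\bar\cR/2$, and $\bar\cR\ge\eps_0$ implies $\cR\ge2\eps$.

\emph{The chain.} Consider an algorithm that makes at most $Q=\lfloor N\lfloor m/2\rfloor/(8\vartheta)\rfloor$ queries. Call a query a \emph{success} if $\xi=1$. Begin in stage $1$, and advance one stage after every $\lfloor m/2\rfloor$ successes. By Markov's inequality, stage $N+1$ is reached with probability at most $1/8$.

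Run the algorithm against a modified oracle. In stage $t\le N$, this oracle deletes the $\Psi$ terms with index $\tau\ge t$ from Eq.~\eqref{eq:hard} and sets $\Gamma_\tau=0$ for $\tau\ge t$. Before any query in stage $t$, the transcript depends only on the algorithm's seed, the past coins $\xi$, the pairs $(u_\tau,s_\tau)$ with $\tau<t$, and fewer than $m/2$ adaptively chosen coordinates of $s_t$. Given these, all other signs are independent and uniform.

Call a query or output in stage $t$ \emph{lucky} if $y_\tau\ge0$ or $\|z-s_\tau/k\|\le1/4$ for some $t\le\tau\le N$. The first event needs $w_\tau\ne0$ and $\langle u_\tau,w_\tau\rangle\ge\|w_\tau\|/2$. The second needs $z_as_{\tau,a}\le0$ for at most $m/16$ coordinates, although at least $m/2$ signs are still uniform. By Hoeffding's inequality, each event has conditional probability at most $e^{-m/8}$. The same estimate bounds the probability of an invalid draw by $N^2e^{-m/8}$. So the probability of a lucky point or an invalid draw is at most
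\[
\big(2N(Q+1)+N^2\big)e^{-m/8}\le1/8 .
\]
The last inequality follows from the hypothesis on $\kappa$, since $N$ and $1/\vartheta$ are $O(\sigma^2L\Delta_F/\eps^4)$.

Near a point that is not lucky, the true and modified sample losses coincide. Thus, with probability at least $3/4$, the draw is valid and the output against the true oracle has $y_N<0$. By Lemma~\ref{lem:large}, some fixed valid instance has $\Prob(\cR\ge2\eps)\ge3/4$.

Now take an algorithm whose expected number of queries is at most $Q/8$ on every instance. Stopping it after $Q$ queries changes its output with probability at most $1/8$. On some instance it therefore has $\E\cR^2\ge\frac58\cdot4\eps^2>\eps^2$. This proves the lower bound $\Omega(Nm/\vartheta)=\Omega(\kappa\sigma^2L\Delta_F/\eps^4)$.

\emph{The population term.} Use uniform weights, the same scaling, and the sample losses $H_+(c)+(\xi/\vartheta)s_iH_-(c)$ with $k=1$ and independent uniform signs $s_i$. Then $\bar f_i=H(c-s_i)$, and these instances belong to the class. With at most $M/(16\vartheta)$ queries, at least $M/2$ signs stay unseen with probability at least $7/8$. Given the transcript, each unseen sign independently satisfies $s_ic_i\le0$ with probability at least $1/2$. Such a client contributes at least $1/(\sqrt2M)$ to $\bar\cR$. By Hoeffding's inequality, with probability at least $3/4$ overall, there are at least $M/16$ such clients, and then $\bar\cR\ge\eps_0$. The same stopping argument gives the bound $\Omega(M\sigma^2/\eps^2)$. The larger of the two bounds is $\Omega(N^\star)$.
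\end{proof}

\end{document}
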